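# All-or-nothing lower bounds for combined control variates and Esscher importance sampling of Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a Lévy process, the best linear control variate and the best Esscher transform each solve a convex problem. We prove lower bounds for choosing the two together when the dimension may grow. For every integer $K\ge2$, it is NP-hard to distinguish problems in which the combination divides the variance by $K$ from problems in which it removes at most a fraction $1/K$ of it. This holds for bounded nonnegative functions of the terminal value, and for processes whose components are iid differences of Poisson processes with small, unequal rates. Without any complexity assumption, exponentially many queries are needed by a search that sees payoff values and approximate second moments, the latter for control coefficients in a large box. On such examples, the two-time-scale algorithm of Kawai (2008), started at the origin with small steps, fails with high probability to improve appreciably on plain Monte Carlo. Its convergence theorem is therefore false as stated. For multi-factor gamma processes with small shape parameter and a quadratic payoff, the minimal variance is NP-hard to approximate within any constant factor.

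*Keywords:* control variates, Esscher transform, gamma process, NP-hardness, query complexity, stochastic approximation, variance reduction.

*2020 Mathematics Subject Classification:* 65C05, 68Q17, 62L20, 60G51.

## 1 Introduction

Control variates (CV) and importance sampling (IS) can each be tuned while a simulation runs. The CV coefficient solves a least squares problem, and the IS variance is convex in the parameter of an exponential family; see Arouna [1] and Ryu and Boyd [14]. Kawai [9], extending the Brownian case in [8], combined the two techniques for pure-jump Lévy processes and searched for both parameters by two-time-scale stochastic approximation. Theorem 3.1 of [9] states that the search converges almost surely to the joint optimum. The natural next step would be a guarantee on its cost, or on the share of the possible variance reduction that it obtains in a given time.

We show that in general there is no such guarantee with polynomial cost in the dimension, for this algorithm or any other. Given a Boolean formula and an integer $K$, we build a process and a payoff with two properties. Each satisfying assignment gives parameters that divide the variance by $K$. Conversely, any parameters that remove more than a fraction $1/K$ of the variance display a satisfying assignment. From this we deduce (i) NP-hardness of obtaining any appreciable reduction, even when an arbitrarily large one is available, (ii) an unconditional exponential lower bound in a query model, and (iii) a counterexample to Theorem 3.1 of [9] under all of its hypotheses. A second construction gives hardness of approximation for multi-factor gamma processes, to which the adaptive simulation of [9] applies factor by factor.

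The closest earlier results are positive. He and Owen [6] proved joint convexity in the CV coefficients and the weights of a mixture of given proposals. Henderson and Pasupathy [7] study the same form of estimator as we do. They prove joint convexity when the sampling law ranges over all equivalent measures, and give an example in which only the combination has zero variance. They treat a parametric family by searching a finite set of parameters. Kawai [10] gives sufficient conditions for a joint search to reach the minimal variance in a framework on the unit cube, and Ryu and Boyd [14] ask how their convex method behaves together with control variates. The negative examples of Glasserman and Wang [5] concern tilts suggested by large deviations, rather than the cost of finding a good tilt. We know of no earlier complexity lower bound for the joint parameter search.

Several general devices below are borrowed. Enforcing binary values by a nonconvex penalty goes back to Raghavachari [13], and hiding one well among many to Nemirovski and Yudin [12]. Trapping of a stochastic approximation with small steps is the lock-in phenomenon; see Borkar [2]. Encoding signs by magnitude constraints is familiar from phase retrieval; see Fickus *et al.* [3]. Our task is to realize these devices within the variance of one estimator, with control over the entire parameter space.

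Section 2 fixes the setting, and Section 3 gives the main construction. Section 4 derives the lower bounds for parameter search and adaptive simulation. Section 5 treats gamma processes, and Section 6 discusses the scope of the results. Longer proofs are collected in Appendix A.

## 2 Preliminaries

We write $e_i$ for the coordinate vectors and $\Pi_H$ for the projection onto a set $H$. The time horizon is $1$. Let $\{X_t:t\ge0\}$ be a pure-jump Lévy process in $\mathbb R^d$ under $\mathbb P$, and let $F(X)$ be a payoff with mean $C$. Put $\varphi(\lambda):=\ln\mathbb E[e^{\langle\lambda,X_1\rangle}]$. Whenever $\varphi(\lambda)<\infty$, the Esscher transform $\mathbb Q_\lambda$ has density $e^{\langle\lambda,X_1\rangle-\varphi(\lambda)}$ with respect to $\mathbb P$.

### 2.1 Combined control variates and importance sampling

Under $\mathbb Q_\lambda$, the random variable
$$Y(\theta,\lambda,X):=e^{\varphi(\lambda)-\langle\lambda,X_1\rangle}\big(F(X)-\langle\theta,X_1-\mathbb E[X_1]\rangle\big)$$
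has mean $C$. Its second moment is the $\mathbb P$-expectation
$$M(\theta,\lambda):=\mathbb E\Big[e^{\varphi(\lambda)-\langle\lambda,X_1\rangle}\big(F(X)-\langle\theta,X_1-\mathbb E[X_1]\rangle\big)^2\Big].\tag{2.1}$$
Its variance $V:=M-C^2$, called $V_3$ in [9], is convex in $\theta$ and convex in $\lambda$. We write $V_0:=V(0,0)$ for the plain Monte Carlo variance, and $V^*$ for the infimum of $V$ over all parameters.

### 2.2 Parameter search and adaptive Monte Carlo

Let $G_1$ and $G_2$ be the gradients in $\lambda$ and $\theta$ of the integrand in (2.1), evaluated at the current parameters and at a fresh path drawn from $\mathbb P$. The search in [9] is
$$\lambda^{(j+1)}=\Pi_H\big[\lambda^{(j)}-\delta_j'G_1\big],\qquad \theta^{(j+1)}=\Pi_{\Theta_j}\big[\theta^{(j)}-\delta_jG_2\big].\tag{2.2}$$
Here $H$ is compact and the $\Theta_j$ are randomly expanding compact sets. The step sizes are square summable but not summable, and $\delta_j'/\delta_j\to0$.

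By an *adaptive scheme* we mean any procedure that chooses $(\theta^{(j)},\lambda^{(j)})$ from the past, draws $X^{(j+1)}$ with conditional law $\mathbb Q_{\lambda^{(j)}}$, and returns
$$\bar Y_N:=\frac1N\sum_{j=0}^{N-1}Y(\theta^{(j)},\lambda^{(j)},X^{(j+1)})$$
for a fixed $N$. Successive conditioning gives, as an identity in $[0,\infty]$,
$$N\,\mathbb E\big[(\bar Y_N-C)^2\big]=\frac1N\sum_{j=0}^{N-1}\mathbb E\big[V(\theta^{(j)},\lambda^{(j)})\big].\tag{2.3}$$

We use the NP-completeness of two problems. One is satisfiability of a conjunction of clauses, each on three distinct variables (3SAT; see [4]). The other is to decide, for a family of three-element subsets of a finite set, whether the elements can be colored with two colors so that no triple is monochromatic (Lovász [11]).

## 3 Main construction

### 3.1 The process and the payoff

Fix integers $K,k\ge2$. Let $\Phi$ be a conjunction of at most $m$ distinct clauses in variables $y_1,\dots,y_n\in\{0,1\}$. Each clause has between $2$ and $k$ literals, on distinct variables. Set $d:=n+1$, index the coordinates by $0,\dots,n$, and define
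$$R:=100K(d+m),\quad \varepsilon:=R^{-2},\quad q:=20k\ln R,\quad \alpha:=\varepsilon e^{-5q},\quad\beta:=e^{-6q}.$$
The components of $X$ are independent. Each jumps by $+1$ at rate $\alpha$ and by $-1$ at rate $\beta$. The process thus depends on $\Phi$ only through $n,m,k$. For $x\in\mathbb Z^d$, let
$$\pi(x):=\prod_{i=0}^n\frac{\alpha^{x_i^+}\beta^{x_i^-}}{|x_i|!},$$
where $x_i^\pm$ are the positive and negative parts. This is a close approximation of $\mathbb P(X_1=x)$.

To a clause $c$ whose unnegated and negated variables have index sets $I^+$ and $I^-$, attach the point
$$x_c:=(|I^-|-1)e_0+\sum_{i\in I^+}e_i-\sum_{i\in I^-}e_i .$$
For $y\in\{0,1\}^d$ with $y_0=1$,
$$\langle x_c,y\rangle=\#\{\text{literals of }c\text{ that are true under }y\}-1.\tag{3.1}$$
Let $S$ consist of the points $x_c$ and $\pm2e_i$. They are distinct, there are at most $2d+m$ of them, and $2\le\|x\|_1\le2k$ on $S$. Give them the weights
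$$\kappa(2e_0):=\tfrac12,\qquad\kappa(2e_i):=\varepsilon\ \ (i\ge1),\qquad\kappa(-2e_i):=\varepsilon e^{-2q}\ \ (i\ge0),\qquad\kappa(x_c):=\varepsilon .$$
Finally, put $a_0:=1$ and $a_i:=1/R$ for $i\ge1$. The payoff is $F(X):=f(X_1)$, where
$$f(-e_i):=a_i,\qquad f(x):=\Big\lceil\sqrt{\beta\kappa(x)/\pi(x)}\,\Big\rceil\ \ (x\in S),$$
and $f:=0$ elsewhere on $\mathbb R^d$.

### 3.2 Location of the useful parameters

Call $(\theta,\lambda)\in\mathbb R^d\times\mathbb R^d$ *useful* if $V(\theta,\lambda)<(1-1/K)V_0$. Call $y\in\{0,1\}^d$ a *solution* if $y_0=1$ and $(y_1,\dots,y_n)$ satisfies $\Phi$. Our main result ties these two notions together.

**Theorem 3.1.** *For the process and payoff of Section 3.1, the following hold.*

*(i) If $(\theta,\lambda)$ is useful, then $\theta_0\le-1/2$ and $\|\lambda/q-y\|_\infty\le1/8$ for some solution $y$.*

*(ii) If $y$ is a solution, $\lambda=qy$ and $\theta_i=-a_iy_i$ for all $i$, then $V(\theta,\lambda)\le V_0/K$.*

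In particular, no pair with $\theta=0$ or $\lambda=0$ is useful, so neither technique helps appreciably on its own. Part (i) rests on the following description of a sublevel set.

**Proposition 3.2.** *Suppose that $M(\theta,\lambda)\le2\beta$. Then $\|\theta\|_\infty\le3$, and there is $y\in\{0,1\}^d$ with $\|\lambda-qy\|_\infty\le q/(4k)$. If $y_0=0$, then $M(\theta,\lambda)\ge(\frac32-6\varepsilon)\beta$. If $y_0=1$, then $y$ is a solution and $\theta_0\le-1/2$.*

The mechanism is as follows. Raising $\lambda_i$ inflates the contribution of a downward jump in component $i$. The control variate can cancel the payoff on that jump, but it then creates an error on the more frequent upward jump. That error becomes cheap only when $\lambda_i$ is near $q$. Each coordinate therefore has two wells, separated by a high barrier. The points $\pm2e_i$ close the wells from outside, and the points $x_c$ penalize violated clauses.

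**Corollary 3.3.** *Fix an integer $K\ge2$, or let $K=2^d$. Consider processes whose $d$ components are iid differences of two independent Poisson processes with rational rates, and finitely supported rational payoffs $f:\mathbb Z^d\to[0,1]$, given as lists. It is NP-hard to distinguish*
$$V^*\le V_0/K\qquad\text{from}\qquad V^*\ge(1-1/K)V_0 .$$

*Proof.* Apply Theorem 3.1 to a 3SAT formula, with $k=3$. The numbers $1/\alpha$, $1/\beta$, $1/a_i$ and $f(x)$, $x\in S$, are integers bounded by a fixed power of $R$. They are computable in time polynomial in $n$, $m$ and $\log K$. Dividing $f$ by its maximum does not change $V^*/V_0$. $\square$

**Remark 3.4.** For fixed $K$, all these numbers have polynomial magnitude. The objective is also easy to evaluate: expanding the square in (2.1) leaves a closed-form moment and a sum over the support of $f$. Constraining $\lambda$ to a set $H\supseteq[0,q]^d$ does not affect the corollary. $\square$

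## 4 Lower bounds for adaptive Monte Carlo variance reduction

### 4.1 Schemes with polynomial running time

An adaptive scheme need not converge and may vary its parameters indefinitely. This freedom does not remove the obstruction.

**Corollary 4.1.** *Fix $K\ge3$. Suppose that an adaptive scheme can be simulated in randomized polynomial time, and that*
$$N\,\mathbb E\big[(\bar Y_N-C)^2\big]\le(1-2/K)V_0$$
*on every instance of Corollary 3.3 with $V^*\le V_0/K$. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Let $p_j$ be the probability that the $j$-th pair is useful. By (2.3),
$$N\,\mathbb E\big[(\bar Y_N-C)^2\big]\ge\Big(1-\frac1K-\frac1N\sum_jp_j\Big)V_0.\tag{4.1}$$
For a satisfiable formula, some $p_j$ is therefore at least $1/K$. Round each $\lambda^{(j)}/q$ to the nearest integer vector, and accept if one of these is a solution. By Theorem 3.1, this decides 3SAT with one-sided error. $\square$

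### 4.2 An unconditional lower bound

Now allow unlimited computation. The algorithm knows the process and may simulate it under any measure. It learns about the payoff through queries of two kinds:

(a) the exact value $f(x)$ at a point of its choice;

(b) the value $M(\theta,\lambda)$, with relative error at most $\eta\in(0,1]$, for any $\lambda\in\mathbb R^d$ and $\|\theta\|_\infty\le R$.

Each step of (2.2) uses one query of type (a). A query of type (b) accounts for all outcomes, however rare, at unit cost. The box for $\theta$ contains the coefficient of every useful pair.

**Theorem 4.2.** *Let $n,K\ge2$, and take the process of Section 3.1 with $k=n$ and $m=2^n$. There are payoffs $f_s$, $s\in\{0,1\}^n$, each with $V^*\le V_0/K$, and admissible answers to the queries, such that the following hold. Put $p:=(1+2B/\eta)2^{-n}$.*

*(i) If $s$ is uniformly distributed, a randomized algorithm making at most $B$ queries outputs a useful pair with probability at most $p$.*

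*(ii) For every adaptive scheme making at most $B$ queries, including the payoff evaluations in $\bar Y_N$, there is $s$ for which*
$$N\,\mathbb E\big[(\bar Y_N-C)^2\big]\ge(1-1/K-p)V_0 .$$

*Proof.* See Appendix A. $\square$

For example, even with precision $\eta=2^{-n/2}$, a constant probability of success requires $\Omega(2^{n/2})$ queries.

### 4.3 Two-time-scale stochastic approximation

The preceding results concern finite time. The iteration (2.2) can fail in the limit as well. The hypotheses of [9] require the domain of $\varphi$ to have finite volume. To meet them, we add to each component of $X$ an independent compound Poisson process with Lévy density $\zeta e^{-6q|z|}$, keeping $f$ unchanged.

**Theorem 4.3.** *Let $\Phi$ be satisfiable, $K\ge5$ and $H=[-2q,2q]^d$. For all sufficiently small $\zeta>0$, the standing assumptions of Sections 2 and 3 of [9] hold, and $\inf_{\mathbb R^d\times H}V\le2V_0/K$. Moreover, there is $A<\infty$, independent of the step sizes, with the following property. If (2.2) starts at the origin and every $\Theta_j$ contains $[-4,4]^d$, then*
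$$\mathbb P\Big[V(\theta^{(j)},\lambda^{(j)})\ge(1-2/K)V_0\ \text{ for all }j\Big]\ge1-A\sum_j\big(\delta_j^2+\delta_j'^2\big).$$

*Proof.* See Appendix A. $\square$

No relation between $\delta_j$ and $\delta_j'$ is needed, so exchanging the two time scales does not help.

**Remark 4.4.** Admissible step sizes stay admissible when multiplied by a small constant. Theorem 4.3 therefore contradicts Theorem 3.1 of [9]. The gap is in the proof of Proposition 3.2(ii) there. At the optimal $\theta$, the Hessian of $\lambda\mapsto\min_\theta V(\theta,\lambda)$ equals
$$V_{\lambda\lambda}-V_{\lambda\theta}V_{\theta\theta}^{-1}V_{\theta\lambda},$$
and that proof keeps only the first term. The identity $\nabla_\theta V=0$ holds only along the graph of the optimal coefficient, and does not force $V_{\lambda\theta}$ to vanish. $\square$

## 5 Hardness of approximation with gamma processes

The credit models in [9] give each name its own gamma factor and add one common factor. We allow several common factors, each shared by three names.

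Take $m$ distinct three-element subsets of $\{1,\dots,d\}$ and put $J:=d+m$. Let $z_1,\dots,z_J$ be the $d$ coordinate vectors followed by the indicator vectors of the triples. Fix $0<\sigma\le1/(50J)$ and set $a:=\sigma^2$. Let $\Gamma^1,\dots,\Gamma^J$ be independent gamma processes with Lévy density $ae^{-z}/z$ on $(0,\infty)$. Define
$$X_t:=\sum_{j=1}^Jz_j\Gamma_t^j,\qquad\xi_j:=\Gamma_1^j-a,\qquad F(X):=1+\frac{\sigma^2}2\sum_{j=1}^J(\xi_j^2-a).$$
The direction of a jump identifies its factor, so $F$ is a functional of the path of $X$. It is positive and has mean $C=1$. Under $\mathbb Q_\lambda$, the factors remain independent, and $\Gamma^j$ is rescaled by $1/(1-\langle\lambda,z_j\rangle)$. This is the scaling property used in Section 4 of [9].

Call $y\in\{-1,1\}^d$ a *proper coloring* if it is constant on none of the triples.

**Theorem 5.1.** *There is an absolute constant $A$ such that the following hold for this model.*

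*(i) If $V(\theta,\lambda)<\sigma^6/720$, then the signs of $\lambda_1,\dots,\lambda_d$ form a proper coloring.*

*(ii) If $y$ is a proper coloring, then $V(-\sigma y,\sigma y)\le AJ^2\sigma^8$.*

*Consequently, with the triples and a rational $\sigma$ as input, it is NP-hard to approximate $V^*$ within any constant factor.*

*Proof.* See Appendix A. $\square$

Here the control variate absorbs the term of the likelihood ratio that is linear in $\lambda$. To leading order, the variance then depends only on the magnitudes $|\langle\lambda,z_j\rangle|$, and minimizing it is a phase retrieval problem.

## 6 Concluding remarks

Plain Monte Carlo is always available at $(\theta,\lambda)=(0,0)$. Corollaries 3.3 and 4.1 show that, in the worst case and unless $\mathrm{NP}=\mathrm{RP}$, an efficient search cannot improve on this choice by any fixed percentage, however large the attainable gain. In this sense the gap is as wide as possible. A general efficiency theorem for the method of [9] must restrict the dimension, the process or the payoff.

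The results have three limitations. First, they concern the estimators of Section 2. The expectations in our examples are easy to compute by other means, and mixtures of sampling laws as in [6] are not covered. Second, the jump rates in Section 3 and the shape parameter in Section 5 decrease with the dimension and with $K$. Third, Theorem 5.1 uses dependent components and a variance much smaller than $C^2$, and it is not an all-or-nothing statement. We prove no lower bound for independent gamma components, and our results do not contradict the numerical gains reported in [9] for a one-dimensional parameter pair.

## A Proofs

We start with estimates for the model of Section 3.1, using $e^{-q}\le R^{-40}$ freely. Put $\gamma:=d(\alpha+\beta)\le e^{-5q}$ and $L:=\alpha/\beta=\varepsilon e^q\ge1$. For an integer $l\ge0$,
$$\mathbb P(X_1^i=l)=e^{-\alpha-\beta}\sum_{j\ge0}\frac{\alpha^{l+j}\beta^j}{(l+j)!\,j!}.$$
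The sum lies between $\alpha^l/l!$ and $e^{\alpha\beta}\alpha^l/l!$, and negative $l$ is treated symmetrically. Hence $e^{-\gamma}\pi(x)\le\mathbb P(X_1=x)\le\pi(x)$. Also,
$$\varphi(\lambda)=\sum_i\big[\alpha(e^{\lambda_i}-1)+\beta(e^{-\lambda_i}-1)\big]\ge-\gamma .$$
Write
$$\pi_\lambda(x):=\pi(x)e^{-\langle\lambda,x\rangle},\qquad b:=\langle\theta,\mathbb E[X_1]\rangle,\qquad r(x):=f(x)-\langle\theta,x\rangle+b .$$
Then, for all $(\theta,\lambda)$,
$$e^{-2\gamma}\sum_x\pi_\lambda(x)r(x)^2\le M(\theta,\lambda)\le e^{\varphi(\lambda)}\sum_x\pi_\lambda(x)r(x)^2.\tag{A.1}$$
On $S$ we have $\pi\le\alpha^2$ and $\kappa\ge\varepsilon e^{-2q}$, so $\beta\kappa/\pi\ge e^{2q}$. Therefore
$$f(x)\ge e^q,\qquad\beta\kappa(x)\le\pi(x)f(x)^2\le(1+\varepsilon)\beta\kappa(x),\qquad x\in S.\tag{A.2}$$

*Proof of Proposition 3.2.* By (A.1), $\sum_x\pi_\lambda(x)r(x)^2\le3\beta$. The term $x=0$ gives $|b|\le2e^{-3q}$. The terms $x=\pm e_i$ give
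$$W_i:=e^{\lambda_i}(a_i+\theta_i+b)^2+Le^{-\lambda_i}(b-\theta_i)^2\le3.\tag{A.3}$$
One of $e^{\lambda_i}$ and $Le^{-\lambda_i}$ is at least $1$. Thus $|\theta_i|\le1+\sqrt3+|b|\le3$.

For $x\in S$, it follows that $|r(x)-f(x)|\le6k+1\le\varepsilon f(x)$. Moreover, the Cauchy–Schwarz inequality and $2|b|\le\varepsilon a_i$ yield
$$W_i\ge\frac{(a_i+2b)^2}{e^{-\lambda_i}+e^{\lambda_i}/L}\ge\frac{(1-\varepsilon)^2a_i^2}{e^{-\lambda_i}+e^{\lambda_i}/L}.$$
Keep only the points $\pm e_i$ and $S$ in (A.1), and use (A.2). This gives
$$M(\theta,\lambda)\ge(1-3\varepsilon)\beta\,\Psi(\lambda),\qquad\Psi(\lambda):=\sum_{i=0}^n\frac{a_i^2}{e^{-\lambda_i}+e^{\lambda_i}/L}+\sum_{x\in S}\kappa(x)e^{-\langle\lambda,x\rangle}.\tag{A.4}$$
In particular, every term of $\Psi(\lambda)$ is at most $3$.

Since $a_i^2\ge\varepsilon$, we get $e^{-\lambda_i}+e^{\lambda_i}/L\ge\varepsilon/3$. Hence
$$e^{\lambda_i}\le6R^2\qquad\text{or}\qquad e^{\lambda_i}\ge e^q/(6R^4).$$
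The terms $x=\pm2e_i$ give $1/(2R)\le e^{\lambda_i}\le2Re^q$. So there is $y\in\{0,1\}^d$ with $\|\lambda-qy\|_\infty\le5\ln R=q/(4k)$.

Suppose that $y_0=0$. Then $e^{2\lambda_0}/L\le R^{12-20k}\le\varepsilon$, and
$$\Psi(\lambda)\ge\frac{e^{\lambda_0}}{1+\varepsilon}+\frac12e^{-2\lambda_0}\ge\frac32(1-\varepsilon),$$
because $e^t+\frac12e^{-2t}\ge\frac32$ for all real $t$. By (A.4), $M\ge(\frac32-6\varepsilon)\beta$.

Suppose that $y_0=1$. Then $e^{\lambda_0}\ge R^{35}$, and (A.3) forces $\theta_0\le-1/2$. If $y$ violated a clause $c$, then (3.1) would give
$$-\langle\lambda,x_c\rangle\ge q-2k\cdot\frac q{4k}=\frac q2.$$
The corresponding term of $\Psi$ would be at least $\varepsilon e^{q/2}>3$, which is impossible. Hence $y$ is a solution. $\square$

*Proof of Theorem 3.1 (i).* By (A.1) and (A.2),
$$M(0,0)\le\beta(1+n\varepsilon)+(1+\varepsilon)\beta\big(\tfrac12+(2d+m)\varepsilon\big)\le\big(\tfrac32+5(d+m)\varepsilon\big)\beta\le\big(\tfrac32+\tfrac1R\big)\beta.$$
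Since $f(0)=0$, we have $C^2\le\mathbb P(X_1\ne0)M(0,0)\le2\gamma\beta\le\varepsilon\beta$. Applying Proposition 3.2 at the origin, we obtain
$$\beta\le\big(\tfrac32-7\varepsilon\big)\beta\le V_0\le M(0,0)\le\big(\tfrac32+\tfrac1R\big)\beta.\tag{A.5}$$
If $M(\theta,\lambda)>2\beta$, or if Proposition 3.2 applies with $y_0=0$, then
$$V(\theta,\lambda)\ge\big(\tfrac32-7\varepsilon\big)\beta\ge V_0-2\beta/R\ge(1-1/K)V_0 .$$
A useful pair therefore falls under the case $y_0=1$. It remains to note that $1/(4k)\le1/8$. $\square$

*Proof of Theorem 3.1 (ii).* For these parameters, $\|\theta\|_\infty\le1$, $|b|\le e^{-5q}$ and $\varphi(\lambda)\le d\alpha e^q\le\ln2$. Put
$$\rho:=\sum_i(\alpha e^{-\lambda_i}+\beta e^{\lambda_i})\le e^{-4q}.$$
The multinomial theorem gives $\sum_{\|x\|_1=l}\pi_\lambda(x)\le\rho^l/l!$. With $r_0(x):=f(x)-\langle\theta,x\rangle$, the upper bound in (A.1) yields
$$M(\theta,\lambda)\le4b^2e^\rho+4\sum_{x\ne0}\pi_\lambda(x)r_0(x)^2,$$
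where $b^2e^\rho\le\varepsilon\beta$.

Consider the points $\pm e_i$. If $y_i=1$, then $r_0(-e_i)=0$, and $e_i$ contributes $\alpha e^{-q}a_i^2\le\varepsilon\beta$ to the sum. If $y_i=0$, then $i\ge1$ and $r_0(e_i)=0$, while $-e_i$ contributes $\beta a_i^2=\varepsilon\beta$.

For $\|x\|_1\ge2$, use $r_0(x)^2\le2f(x)^2+2\|x\|_1^2$. Every $x\in S$ satisfies $\kappa(x)e^{-\langle\lambda,x\rangle}\le\varepsilon$. For $2e_0$ this follows from $y_0=1$, for the other points $\pm2e_i$ from $0\le\lambda_i\le q$, and for $x_c$ from (3.1). By (A.2), the points with $\|x\|_1\ge2$ thus contribute at most
$$4(2d+m)\varepsilon\beta+2\sum_{l\ge2}l^2\rho^l/l!\le4(2d+m)\varepsilon\beta+6\rho^2,$$
and $6\rho^2\le\varepsilon\beta$. Altogether, by (A.5),
$$V(\theta,\lambda)\le4(2+9d+4m)\varepsilon\beta\le\beta/K\le V_0/K.\qquad\square$$

*Proof of Theorem 4.2.* For $s\in\{0,1\}^n$, let $c_s$ be the clause on all $n$ variables that is false only at $s$, and write $x_s:=x_{c_s}$. Let $f_\circ$ be the payoff for the formula containing all $2^n$ of these clauses. Let $f_s$ be the payoff with $c_s$ omitted, for the same values of $m$ and $k$. Then $f_s=f_\circ$ except that $f_s(x_s)=0$.

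The only solution for $f_s$ is $(1,s)$. By Theorem 3.1, each $f_s$ has $V^*\le V_0/K$, and a given pair is useful for at most one $s$.

Consider a query of type (b). Write $M_\circ$ and $M_s$ for the second moments, and put
$$u_s:=\langle\theta,x_s-\mathbb E[X_1]\rangle,\qquad w_s:=e^{\varphi(\lambda)-\langle\lambda,x_s\rangle}\mathbb P(X_1=x_s),\qquad\tau_s:=w_s\big(f_\circ(x_s)-u_s\big)^2 .$$
We have $|u_s|\le(2n+1)R\le f_\circ(x_s)/2$ by (A.2). Therefore
$$0\le M_\circ-M_s=\tau_s-w_su_s^2\le\tau_s,\qquad\sum_s\tau_s\le M_\circ .$$
For all but at most $2/\eta$ values of $s$, it follows that $\tau_s\le\eta M_\circ/2$, and so $M_s\le M_\circ\le(1+\eta)M_s$. Let the oracle for $f_s$ answer $M_\circ$ whenever this is admissible, and $M_s$ otherwise. A query of type (a) distinguishes $f_s$ from $f_\circ$ for at most one $s$.

Fix the random choices of the algorithm, and run it with exact answers for $f_\circ$, stopping after at most $B$ queries. For all but at most $2B/\eta$ values of $s$, the run on $f_s$ is identical. Its output is useful for at most one of these values. Averaging over $s$ and the random choices proves (i).

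Each pair used by the scheme in (ii) is the output of an algorithm with at most $B$ queries. Divide (4.1) by $V_0$, average over $s$, and apply (i). $\square$

*Proof of Theorem 4.3.* For $\zeta>0$, the sets $\Lambda_1$ and $\Lambda_4$ of [9] are $(-6q,6q)^d$ and $(-3q,3q)^d\supset H$. The payoff is bounded and $X_1$ has all polynomial moments.

It is also assumed in [9] that $F$ and $X_1$ are correlated. At $\zeta=0$, (A.2) gives $\pi f\le\alpha\sqrt\beta$ on $S$. Since $C\,\mathbb E[X_1^0]\ge0$,
$$\operatorname{Cov}(F,X_1^0)\le-e^{-\gamma}\beta+2k|S|\alpha\sqrt\beta<0 .$$
The added process is centered, and it jumps before time $1$ with probability $O(\zeta)$. By the Cauchy–Schwarz inequality on that event, the covariance, $C$ and $M$ are continuous at $\zeta=0$. For $M$, the convergence is uniform on $[-4,4]^d\times H$.

Let
$$D:=\{(\theta,\lambda)\in[-4,4]^d\times H:|\lambda_0|\le q/2\}.$$
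At $\zeta=0$, Proposition 3.2, (A.5) and Theorem 3.1 give
$$\min_{\partial D}M>2\beta,\qquad M(0,0)<1.6\beta,\qquad\min_DV>(1-2/K)V_0,\qquad\min_{[-4,4]^d\times H}V<2V_0/K .$$
These strict inequalities, and the negativity of the covariance, persist for small $\zeta>0$. Fix such a $\zeta$.

Choose a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1.6\beta]$ and $1$ on $[2\beta,\infty)$. Set $U:=\chi(M)$ on $D$ and $U:=1$ elsewhere. Since $U=1$ near $\partial D$, it is twice continuously differentiable with bounded Hessian.

On $D$, the vector $(G_2,G_1)$ has conditional mean $\nabla M$ and bounded conditional second moment. Suppose that the current iterate $v$ lies in $D$, and let $v'$ be the next point before projection. Taylor's formula gives
$$\mathbb E[U(v')\mid\text{past}]\le U(v)-\chi'(M(v))\big(\delta_j\|\nabla_\theta M(v)\|^2+\delta_j'\|\nabla_\lambda M(v)\|^2\big)+A(\delta_j^2+\delta_j'^2).$$
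Projection cannot increase $U$, since it leaves $v'$ unchanged if $v'\in D$, and $U(v')=1$ otherwise.

Stop the iteration when it first leaves $D$. As $U(0,0)=0$, the expectation of $U$ at the stopped iterate never exceeds $A\sum_j(\delta_j^2+\delta_j'^2)$. Since $U\ge0$ and $U=1$ outside $D$, this bounds the probability of ever leaving $D$. $\square$

*Proof of Theorem 5.1.* Put $t_j:=\langle\lambda,z_j\rangle$. The transform $\mathbb Q_\lambda$ exists exactly when every $t_j<1$.

(i) Fix $j$, and let $\mu:=t_j/(1-t_j)$. We test the estimator against the Laguerre polynomial
$$g:=\xi_j^2-2\xi_j-a=(\Gamma_1^j)^2-2(a+1)\Gamma_1^j+a(a+1).$$
The second, third and fourth moments of $\xi_j$ are $a$, $2a$ and $3a^2+6a$. Hence $\mathbb E[g]=\mathbb E[g\xi_j]=0$ and $\mathbb E[g\xi_j^2]=2a(a+1)$. By independence of the factors, for every $\theta$,
$$\mathbb E_{\mathbb Q_\lambda}[Yg]=\mathbb E[Fg]=a(a+1)\sigma^2 .$$
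Under $\mathbb Q_\lambda$, the variable $\Gamma_1^j$ is rescaled by $1+\mu$. Since $\mathbb E[(\Gamma_1^j)^4]\le24a$,
$$\mathbb E_{\mathbb Q_\lambda}[g]=a(a+1)\mu^2,\qquad\operatorname{Var}_{\mathbb Q_\lambda}(g)\le48a(1+\mu)^4+32a(1+\mu)^2\le80a(1+|\mu|)^4 .$$
As $\mathbb E_{\mathbb Q_\lambda}[Y]=1$, the Cauchy–Schwarz inequality gives
$$V(\theta,\lambda)\ge\frac{\operatorname{Cov}_{\mathbb Q_\lambda}(Y,g)^2}{\operatorname{Var}_{\mathbb Q_\lambda}(g)}\ge\frac a{80}\,\omega(|\mu|)^2,\qquad\omega(x):=\frac{x^2-\sigma^2}{(1+x)^2}.$$
The function $\omega$ is increasing on $[0,\infty)$. For $\sigma\le1/50$, it satisfies $\omega(0.8\sigma)\le-\sigma^2/3$ and $\omega(1.2\sigma)\ge\sigma^2/3$. So $V<\sigma^6/720$ forces $0.8\sigma<|\mu|<1.2\sigma$. Since $t_j=\mu/(1+\mu)$, we obtain
$$3\sigma/4\le|t_j|\le5\sigma/4\qquad\text{for every }j.$$
In particular, $|\lambda_i|\ge3\sigma/4$ for all $i$. A triple on which the signs of $\lambda$ agree would have $|t_j|\ge9\sigma/4$, a contradiction.

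(ii) Let $\lambda=\sigma y$ and $\theta=-\lambda$. Since $y$ is proper, every $t_j$ equals $\pm\sigma$. Thus
$$F-\langle\theta,X_1-\mathbb E[X_1]\rangle=1+\sum_jh_j,\qquad h_j:=t_j\xi_j+\tfrac12t_j^2(\xi_j^2-a).$$
Changing the measure in (2.1) to $\mathbb Q_{-\lambda}$ gives
$$M=(1-\sigma^2)^{-aJ}\Big[\Big(1+\sum_j\mathbb E_{\mathbb Q_{-\lambda}}[h_j]\Big)^2+\sum_j\operatorname{Var}_{\mathbb Q_{-\lambda}}(h_j)\Big].\tag{A.6}$$
Write $t=t_j$ and $s=1/(1+t)$. The first four cumulants of $\Gamma_1^j$ under $\mathbb Q_{-\lambda}$ are $as$, $as^2$, $2as^3$ and $6as^4$. With absolute implied constants,
$$\begin{aligned}\mathbb E_{\mathbb Q_{-\lambda}}[h_j]&=a\big[t(s-1)+\tfrac12t^2(s^2-1)\big]+O(a^2\sigma^4),\\ \operatorname{Var}_{\mathbb Q_{-\lambda}}(h_j)&=a\big[t^2s^2+2t^3s^3+\tfrac32t^4s^4\big]+O(a^2\sigma^4).\end{aligned}$$
Both quantities are $O(a\sigma^2)$, and $Ja\sigma^2\le1$. Expanding (A.6) therefore yields
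$$V=a\sum_j\psi(t_j)+O(J^2a^2\sigma^4),$$
where
$$\psi(t):=-\ln(1-t^2)+2t(s-1)+t^2(2s^2-1)+2t^3s^3+\tfrac32t^4s^4 .$$
Up to $O(t^6)$, the five summands are
$$t^2+\tfrac12t^4,\qquad-2t^2+2t^3-2t^4+2t^5,\qquad t^2-4t^3+6t^4-8t^5,$$
$$2t^3-6t^4+12t^5,\qquad\tfrac32t^4-6t^5 .$$
They add to zero, so $\psi(t)=O(t^6)$. With $a=\sigma^2$, this proves (ii).

Finally, given an integer $K$, take $\sigma=1/(A'JK)$ for a fixed integer $A'>\max(50,720A)$. If a proper coloring exists, then $KV^*<\sigma^6/720$ by (ii). Otherwise, $V^*\ge\sigma^6/720$ by (i). Any number in $[V^*,KV^*]$ thus decides whether a proper coloring exists. $\square$
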